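# The Optimal Horizon Exponents of Nested Upper Bounds for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise optimization (PO) turns a set of basis functions into an upper bound on the value of an optimal stopping problem. Its error is at most of the order of the best approximation error of the basis times the square root of the horizon. We determine how far this factor can be reduced. We consider all upper bounds that are valid on every finite-state instance, observe states through the payoff and the basis functions, and use $k$ levels of inner simulation with unlimited samples. When the approximation error is measured in the maximum norm, the best factor at horizon $d$ is of order $d^{1/(2p_k)}$ for each fixed $k$, where $p_k=1,2,5,12,29,\dots$ are the Pell numbers. Thus PO is order-optimal with one inner level, and further levels give the exponents $1/4,1/10,1/24,\dots$. When the error is measured by its standard deviation in the stationary discounted problem, no fixed number of levels improves the order of the guarantee of Desai, Farias, and Moallemi, including its dependence on the predictability of the chain.

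*Key words:* optimal stopping; martingale duality; pathwise optimization; nested simulation; lower bounds

## 1. Introduction

Let $\{x_t\}$ be a Markov chain, $g$ a payoff function, and $d$ a horizon. We wish to bound the price

$$J^*(x_0)=\max_{\tau\le d}\mathsf E[g(x_\tau)],$$

where $\tau$ ranges over stopping times. Simulating any policy gives a lower bound. Upper bounds usually come from the weak duality inequality of Rogers (2002) and Haugh and Kogan (2004): for every martingale $M$ with $M_0=0$,

$$J^*(x_0)\le \mathsf E\Big[\max_{t\le d}\big(g(x_t)-M_t\big)\Big].\tag{1}$$

The pathwise optimization (PO) method of Desai, Farias, and Moallemi (2012) takes $M$ to be the martingale part of a linear combination $\Phi r$ of basis functions, and minimizes over $r$. The result is a valid bound for any basis, and a tight one for a good basis. Consider a stationary problem with kernel $P$, stationary law $\pi$, and effective horizon $\mathsf T_{\sf eff}$. Their Theorem 3 shows that the PO bound exceeds the price, on average under $\pi$, by at most

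$$\sqrt{5/2}\;\lambda(P)\sqrt{\mathsf T_{\sf eff}}\;\min_r\sqrt{\mathrm{Var}_\pi(\Phi r-J^*)},\tag{2}$$

where $\lambda(P)$ measures the predictability of the chain. Chen and Glasserman (2007) had obtained a square-root factor for errors measured in the maximum norm.

PO uses little simulation: outer paths, and one-step inner samples along them. One could run the inner paths to the horizon, as Andersen and Broadie (2004) do, or launch further paths from the inner ones. We ask how much of the square root such information can remove. A *certificate of depth $k$*, defined in §2, is any always-valid upper bound computed from the payoffs and basis values seen in $k$ levels of inner simulation. Our results are as follows.

- *A Lower Bound at Every Depth.* Let $R_k(d)$ be the best worst-case ratio between the error of a depth-$k$ certificate and the maximum-norm error of the basis. We show in §3 that $R_k(d)$ is at least of order $d^{1/(2p_k)}$, where $p_k$ is the $k$th Pell number. The examples use one basis function, the payoff itself. In particular, full-length inner paths do not improve on the worst-case order of PO.

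- *Matching Martingales.* In §4 we construct depth-$k$ martingales that attain this order. Hence, for each fixed $k$,

$$R_k(d)=\Theta\big(d^{1/(2p_k)}\big)\quad\text{as } d\to\infty .$$

| Depth $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Optimal exponent | 1/2 | 1/4 | 1/10 | 1/24 | 1/58 |

- *Optimality of the Root-Mean-Square Guarantee.* These gains disappear under the error measure in (2). We show in §5 that, at every fixed depth, (2) is optimal up to a constant factor. This holds at every scale of predictability for which $\lambda(P)^2\mathsf T_{\sf eff}$ exceeds a constant depending on the depth.

Several methods trade nesting for accuracy, including the policy iteration of Kolodko and Schoenmakers (2006) and the iterated duals of Chen and Glasserman (2007). Chen and Goldberg (2018) obtain error $O(1/k)$ with $k$ levels for payoffs in $[0,1]$. AmaniHamedani et al. (2026) obtain multiplicative guarantees from a primal-dual iteration under a stronger oracle. These two guarantees are relative to the payoff range or to the price, and do not improve with the quality of a basis. Relative to the error of a basis, the square root is the best general factor that we know of in the literature.

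On the negative side, Wu and Rus (2027) characterize what can be certified from trajectories without inner simulation. Our notion of depth is the rank of an adapted distribution, due to Hoover and Keisler (1984), who extended the rank-one notion of Aldous (1981). Bartl et al. (2021, §6) give processes that agree at low rank but have different stopping values. The existence of such pairs is therefore known. Our contribution is to determine how far apart the values can be when the basis is accurate on one member of the pair.

## 2. Formulation

An *instance* consists of a finite-state Markov chain $x_0,\dots,x_d$ with fixed initial state, a payoff $g$, and a finite vector $\Phi$ of basis functions. Time is part of the state, so discounting can be absorbed into $g$. All states are assumed reachable. Let $\{\mathcal F_t\}$ be the natural filtration, write $\mathsf E_t$ for conditional expectation given $\mathcal F_t$, and let $J^*$ be the optimal value function. The *approximation error* of the instance is

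$$\epsilon^*\triangleq\min_r\|\Phi r-J^*\|_\infty .$$

Define processes $Y^0,Y^1,\dots$ by

$$Y^0_t\triangleq\big(g(x_t),\Phi(x_t)\big),\qquad Y^{j+1}_t\triangleq\big(Y^j_t,\ \mathrm{Law}(Y^j\mid\mathcal F_t)\big),$$

where $Y^j$ without a subscript denotes the whole path. For any function $f$, the conditional expectation $\mathsf E_t f(Y^j)$ is determined by $Y^{j+1}_t$.

**Definition 1.** A *certificate of depth $k$* is a function $\mathcal U$ of $\mathrm{Law}(Y^k)$ such that $\mathcal U\ge J^*(x_0)$ on every instance. We let $R_k(d)$ be the infimum of the numbers $R\ge0$ for which some such certificate satisfies

$$\mathcal U-J^*(x_0)\le R\,\epsilon^*$$

on every instance of horizon $d$.

To connect this with simulation, call the outer paths generation $0$. From every state on a path of generation $i<k$, launch infinitely many independent paths of generation $i+1$, and record $g$ and $\Phi$ along all paths. By induction on $j$, the value of $Y^j$ along a path of generation $k-j$ determines the conditional law of everything recorded below that path. Conversely, $Y^j$ can be recovered from these records by the law of large numbers. So $\mathrm{Law}(Y^k)$ is exactly the information in unlimited sampling with $k$ inner levels.

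The PO bound has depth one. So does the Andersen–Broadie bound for a policy that is a function of $g$ and $\Phi$. Like these bounds, a certificate must remain valid when the basis is poor.

The Pell numbers $p_i$ and their companions $q_i$ are given by

$$p_1=q_1=1,\qquad p_{i+1}=p_i+q_i,\qquad q_{i+1}=2p_i+q_i.\tag{3}$$

## 3. The Lower Bound

We construct two instances, $\mathsf A$ and $\mathsf B$, with the same $\mathrm{Law}(Y^k)$. In $\mathsf B$, the payoff approximates $J^*$ well. In $\mathsf A$, the price is large. A certificate must cover the price of $\mathsf A$, and is therefore loose on $\mathsf B$.

The basic device is a signal that is usually $\pm1$ but is occasionally a large negative *crash*. We can favor $+1$ over $-1$ and raise the crash probability so that the mean is unchanged. The observable consequences of a signal will depend affinely on it, which hides this change. A decision maker still profits from the change, because she can stop after seeing a crash and before paying for it. We stack $k$ layers of this device.

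### 3.1. Construction

Fix integers $k,L\ge1$. Set $n_{k+1}=1$ and $K_{k+1}=L$. For $j=k,\dots,1$, set

$$b_j=80K_{j+1},\qquad m_j=b_j^2/10,\qquad n_j=m_jn_{j+1},\qquad K_j=128k\,n_{j+1}K_{j+1}.\tag{4}$$

Note that $K_j\ge b_j\ge80$.

Consider an ordered tree whose root has level $k+1$. For $1\le j\le k$, each node of level $j+1$ has $m_j$ children of level $j$, so there are $n_j$ nodes of level $j$. Each node of level $1$ has one child, a leaf of level $0$.

Each node carries a random number, its *signal*. Signals are drawn one per period in depth-first order, parents before children. The state is the list of signals drawn so far. The payoff $g$ is the sum of the leaf signals in the list, and $g$ is the only basis function.

The instances differ only at the root. Its signal is $0$ in $\mathsf B$, and is $\pm L$ with equal probabilities in $\mathsf A$. Every other node has a *tilt* $\theta$, determined by the signals of its parent and elder siblings. The tilt determines the conditional law of the node's signal given the past.

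*Leaves.* The tilt of a leaf is the signal of its parent. The leaf's signal takes values in $\{1,-K_1\}$ and has mean equal to the tilt.

*Levels $1\le j\le k$.* The signal takes values in $\{1,-1,-K_j\}$, and the last value is called a crash. For $|\theta|\le1/b_j$, its law is

$$\nu_\theta(-K_j)=\frac{1/b_j+\theta}{K_j},\qquad \nu_\theta(\pm1)=\frac{1-\nu_\theta(-K_j)\pm\theta}{2}.$$

Thus

$$\nu_\theta(1)-\nu_\theta(-1)=\theta,\qquad\text{and the mean of }\nu_\theta\text{ is }-1/b_j\text{ for every }\theta.\tag{5}$$

We can write $\nu_\theta=(1+\theta\chi)\nu_0$, where $\chi(-K_j)=b_j$ and $|\chi(\pm1)|\le2$. Under $\nu_0$, the function $\chi$ has mean zero and variance at most $4+b_j/K_j\le5$.

It remains to choose the tilts at level $j$. Let $\omega_1,\dots,\omega_{m_j}$ be the signals of the children of a node with signal $s$, so that $|s|\le K_{j+1}=b_j/80$. Let $\kappa$ be the first $l$ with $|\sum_{i\le l}\chi(\omega_i)|\ge b_j$, or $m_j$ if there is none. Put $S_l=\sum_{i\le l\wedge\kappa}\chi(\omega_i)$. Let $\mathsf E^\circ$ denote expectation when the $\omega_i$ are independent with law $\nu_0$, and put $\mu=\mathsf E^\circ\kappa$. The tilt of child $l$ is

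$$\theta_l\triangleq\frac{s\,\mathbb I\{l\le\kappa\}}{\mu+sS_{l-1}}.$$

**Lemma 1.** *The tilts are admissible. For every non-leaf node with signal $s$:*

*(i) the joint law of the signals of its proper descendants is affine in $s$;*

*(ii) the tilts of its children are zero or have the sign of $s$, and they satisfy $\sum_l|\theta_l|\le4|s|$ and $\mathsf E[\sum_l\theta_l\mid s]=s$.*

*Proof.* This is immediate for a node of level $1$. Consider a node of level $j+1\ge2$. By Kolmogorov's inequality, the event $\kappa<m_j$ has probability at most $5m_j/b_j^2=1/2$ under $\mathsf E^\circ$. Hence $\mu\ge m_j/2=b_j^2/20$. Since $|S_l|\le2b_j$, we have $|sS_l|\le\mu/2$. Therefore

$$|\theta_l|\le 4|s|/m_j\le 1/(2b_j),$$

and the sign of $\theta_l$ is as claimed.

The density of the first $l$ children with respect to $\nu_0^{\otimes l}$ telescopes:

$$\prod_{i\le l}\big(1+\theta_i\chi(\omega_i)\big)=\prod_{i\le l}\frac{\mu+sS_i}{\mu+sS_{i-1}}=1+\frac{sS_l}{\mu}.$$

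This is affine in $s$. Given the children, the law of the other descendants does not involve $s$, so (i) follows. Finally,

$$\mathsf E\Big[\sum_l\theta_l\,\Big|\,s\Big]=\sum_l\mathsf E^\circ\Big[\Big(1+\frac{sS_{l-1}}\mu\Big)\theta_l\Big]=\frac s\mu\,\mathsf E^\circ\kappa=s.\qquad\square$$

### 3.2. Indistinguishability

**Lemma 2.** *(i) For $0\le j<k$, the conditional law given $\mathcal F_t$ of all signals of level at most $j$ is a function of the signals of level at most $j+1$ drawn by time $t$. The function is the same in $\mathsf A$ and $\mathsf B$.*

*(ii) The signals of level at most $k$ have the same joint law in $\mathsf A$ and $\mathsf B$.*

*(iii) $\mathrm{Law}(Y^k)$ is the same in $\mathsf A$ and $\mathsf B$.*

*Proof.* (i) Let $u_1,\dots,u_N$ be the nodes of level $j+1$ that are undrawn at time $t$, in order. Let $u_0$ be the last drawn node of that level, if there is one. Every undrawn node of level at most $j$ descends from one of these nodes.

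Condition on $\mathcal F_t$ and on all signals of level at least $j+1$. The groups of descendants of the $u_i$ are then independent. The law of the undrawn descendants of $u_0$ depends only on drawn signals of level at most $j+1$. For $i\ge1$, the descendants of $u_i$ have a law $\mathsf Q_{s_i}$ that is affine in the signal $s_i$ of $u_i$.

By (5), $\mathsf E[s_i\mid\mathcal F_t,s_1,\dots,s_{i-1}]=-1/b_{j+1}$. Integrating out $s_N,\dots,s_1$ in that order therefore replaces each factor $\mathsf Q_{s_i}$ by the fixed law $\mathsf Q_{-1/b_{j+1}}$. This proves (i).

(ii) The root signal has mean zero in both instances. Apply Lemma 1(i) to the root.

(iii) The value $Y^0_t$ is a function of the leaf signals drawn by time $t$. By (i) and induction, for each $j\le k$, the value $Y^j_t$ is a function of the drawn signals of level at most $j$, and this function is the same in both instances. Now use (ii). $\square$

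### 3.3. The Two Prices

**Lemma 3.** *In $\mathsf B$, we have $J^*(x_0)\le4k$ and $\|g-J^*\|_\infty\le8k$. In $\mathsf A$, we have $J^*(x_0)\ge L/4-2k$.*

*Proof.* For $1\le j\le k$, consider the last node of level $j$ drawn by time $t$. If its signal is $\pm1$, let $w^j_t$ be the conditional expectation of the total tilt of its undrawn children. If it crashed, or if there is no such node, let $w^j_t=0$. By Lemma 1, $|w^j_t|\le4$. Define

$$G_t\triangleq g(x_t)+\sum_{j=1}^kw^j_t .$$

Then $G_0=G_1=0$ and $|G_t-g(x_t)|\le4k$.

Suppose the next node $u$ has level $j\le k$ and tilt $\theta$. At most two terms of $G$ change when $u$ is drawn.

First, if $j=0$, the payoff changes by $\theta$ in conditional mean. If $j\ge1$, then $w^j$ moves from $0$ to the signal of $u$ when that signal is $\pm1$, and stays at $0$ after a crash. By (5), its mean change is again $\theta$.

Second, if the parent of $u$ is neither the root nor a crash, then $w^{j+1}$ changes by $-\theta$ in conditional mean.

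Thus the drift of $G$ is $\theta$ when the parent of $u$ is the root or a crash, and is zero otherwise.

In $\mathsf B$, children of the root have tilt zero and children of crashes have nonpositive tilt. So $G$ is a supermartingale, and

$$g(x_t)\le J^*(x_t)\le G_t+4k\le g(x_t)+8k.$$

This gives both claims about $\mathsf B$.

In $\mathsf A$, use the following policy. If the root signal is $-L$, stop with payoff zero. Otherwise, stop at the time $\tau$ of the first crash, or at the end if there is none. Condition on the root signal being $L$. By (4), the probability that some node crashes is at most

$$\sum_{j=1}^k\frac{2n_j}{b_jK_j}=\frac18 .$$

No child of a crash is drawn by time $\tau$. Hence the mean of $G_\tau$ is the expected total tilt of the level-$k$ nodes drawn by then. By Lemma 1, the tilts at level $k$ are nonnegative, and their full sum has mean $L$ and is at most $4L$. The mean of $G_\tau$ is therefore at least $L-4L/8$. The policy earns at least $\frac12(L/2-4k)$. $\square$

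**Theorem 1.** *For all $k,d\ge1$,*

$$R_k(d)\ge\frac{d^{1/(2p_k)}}{2^{17}k^2}-1.$$

*Proof.* Put $\tilde n_j=128k\,n_j$, $\tilde K_j=26K_j$, and $\Lambda=3328kL$. By (4), $\tilde n_k\le\Lambda^2$, $\tilde K_k=\Lambda$, and

$$\tilde n_j\le\tilde n_{j+1}\tilde K_{j+1}^2,\qquad \tilde K_j=\tilde n_{j+1}\tilde K_{j+1}.$$

By (3) and induction, $\tilde n_{k+1-i}\le\Lambda^{2p_i}$ and $\tilde K_{k+1-i}\le\Lambda^{q_i}$ for $1\le i\le k$. The tree thus has at most $(k+2)n_1\le\Lambda^{2p_k}$ nodes.

Take $L=\lfloor d^{1/(2p_k)}/(3328k)\rfloor$. If $L=0$, the claim is trivial. Otherwise, pad both instances to horizon $d$ with periods in which nothing is drawn. By Lemma 2, a depth-$k$ certificate has the same value on both. By Lemma 3, its error on $\mathsf B$ is at least $L/4-6k$, while $\epsilon^*\le8k$. Hence $R_k(d)\ge L/(32k)-3/4$, which implies the claim. $\square$

The obstruction also applies to randomized, adaptive procedures with $k$ inner levels, since their observations have the same law in $\mathsf A$ and $\mathsf B$. For example, an output that covers the price of $\mathsf A$ with probability $1-\delta$ exceeds the price of $\mathsf B$ by at least $L/4-6k$ with probability at least $1-\delta$.

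## 4. Martingales That Attain the Bound

The PO martingale picks up fresh approximation error in every period. We correct it using conditional expectations over longer blocks of time, so that this error enters only once per block. The blocks must be few, and little value must be lost by waiting through any one of them. Each level of nesting lets us build a partition with fewer blocks.

### 4.1. Preliminaries

Fix a weight vector $r$, a scale $\epsilon>0$, and an integer $L\ge2$. Dividing $g$ and $\Phi$ by $2\epsilon$, we take $\epsilon=1/2$. The martingales below are defined on every instance. In analyzing them, we assume that $\|\Phi r-J^*\|_\infty\le\epsilon$.

Let $U_t=\Phi r(x_t)$ and $a_t=\mathsf E_tU_{t+1}-U_t$. Define

$$M^{\sf PO}_t\triangleq U_t-U_0-\sum_{s<t}a_s,\qquad X_t\triangleq\sum_{s<t}\max\{a_s,-1\}.$$

Both are functions of $Y^1$.

For the analysis only, let $W_t=J^*(x_t)-U_t+1/2\in[0,1]$. Since $J^*(x_t)$ is a supermartingale, $a_t\le W_t-\mathsf E_tW_{t+1}$. Therefore

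$$\ell_t\triangleq W_t-\mathsf E_tW_{t+1}-\max\{a_t,-1\}\in[0,2].$$

Put $D_t=\sum_{s<t}\ell_s$ and $N_t=\sum_{s<t}(W_{s+1}-\mathsf E_sW_{s+1})$. Then $D$ is predictable and nondecreasing, $N$ is a martingale, and

$$X_t=W_0-W_t+N_t-D_t.\tag{6}$$

Since $g(x_t)\le U_t+W_t-1/2$ and $U_t-M^{\sf PO}_t\le U_0+X_t$, we obtain

$$g(x_t)-M^{\sf PO}_t\le J^*(x_0)+N_t-D_t.\tag{7}$$

The following notation measures how fast a quantity accumulates relative to $D$. For an adapted sequence $\{c_t\}_{t<d}$ and a constant $n>0$, write $c\preceq n$ if there is an adapted process $\Psi_0,\dots,\Psi_d$ with values in $[0,n]$ such that

$$c_t\le\Psi_t-\mathsf E_t\Psi_{t+1}+\frac nL\,\ell_t\qquad\text{for all }t<d.$$

Such relations can be added and multiplied by positive constants. They remain true if $c$ is decreased or $n$ is increased.

A *partition* is a random set $\Pi\subset\{0,\dots,d\}$ that contains $0$ and $d$ and whose indicator $\mathbb I_\Pi(t)$ is adapted. It has *depth $j$* if $\mathbb I_\Pi(t)$ is a function of $Y^j_0,\dots,Y^j_t$, the function being the same for all instances. For $t<d$, let $\sigma(t)$ be the first point of $\Pi$ strictly after $t$, and put

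$$H_t\triangleq\mathsf E_t[D_{\sigma(t)}-D_t],\qquad h_t\triangleq X_t-\mathsf E_tX_{\sigma(t)}.$$

We say that $\Pi$ has *size $n$* if $\mathbb I_\Pi\preceq n$, and *precision $K$* if $H_t\le K$ for all $t<d$. The quantity $h$ is an observable estimate of $H$. Indeed, by (6),

$$H_t=h_t+W_t-\mathsf E_tW_{\sigma(t)},\qquad\text{so}\qquad|H_t-h_t|\le1.\tag{8}$$

We record two identities. For an adapted process $f$, let $\bar f_t=f_t$ if $t\in\Pi$, and $\bar f_t=\mathsf E_tf_{\sigma(t)}$ otherwise. Then $\mathsf E_{t+1}f_{\sigma(t)}=\bar f_{t+1}$, and so

$$\mathbb I_\Pi(t)\big(f_t-\mathsf E_tf_{\sigma(t)}\big)=\bar f_t-\mathsf E_t\bar f_{t+1}.\tag{9}$$

Next, let $H^\circ_t=H_t$ off $\Pi$, and $H^\circ_t=0$ on $\Pi$. Then

$$\mathsf E_{t+1}D_{\sigma(t)}=D_{t+1}+H^\circ_{t+1},\qquad H_t=\ell_t+\mathsf E_tH^\circ_{t+1}.\tag{10}$$

If $\Pi$ has precision $K\ge L$, then (10), with $\Psi=K-H^\circ$, gives

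$$\mathbb I_\Pi H\preceq K.\tag{11}$$

### 4.2. From a Partition to a Martingale

Define a martingale $M^\Pi$ by $M^\Pi_0=0$ and

$$M^\Pi_{t+1}-M^\Pi_t\triangleq\mathsf E_{t+1}X_{\sigma(t)}-\mathsf E_tX_{\sigma(t)}.$$

**Lemma 4.** *If $\Pi$ has size $n$ and precision $K\ge L$, then*

$$\mathsf E\Big[\max_t\big(g(x_t)-M^{\sf PO}_t-M^\Pi_t\big)\Big]\le J^*(x_0)+\frac{4(n+1)+8K^2}{L}+2L.$$

*Proof.* Let $Z=N-M^\Pi$. By (7), it suffices to bound $\mathsf E\max_t(Z_t-D_t)$. By (6) and (10),

$$Z_{t+1}-Z_t=(\bar W_{t+1}-\mathsf E_t\bar W_{t+1})+(H^\circ_{t+1}-\mathsf E_tH^\circ_{t+1}).$$

In particular, $|Z_{t+1}-Z_t|\le K+1$.

Off $\Pi$, we have $\mathsf E_t\bar W_{t+1}=\bar W_t$. The conditional variance of the first term is therefore at most

$$\mathsf E_t\bar W_{t+1}^2-\bar W_t^2+\mathbb I_\Pi(t)\preceq 1+n.$$

By (10), the conditional variance of the second term is

$$\mathsf E_t(H^\circ_{t+1})^2-(H_t-\ell_t)^2\le\mathsf E_t(H^\circ_{t+1})^2-(H^\circ_t)^2+2K\ell_t\preceq2K^2 .$$

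So the conditional variances $v_t$ of the increments of $Z$ satisfy

$$v_t\preceq v\triangleq2(n+1)+4K^2.$$

Let $\Psi$ witness this relation. Put $V_t=\sum_{s<t}v_s$ and $\vartheta=L/(2v)$.

Since $\vartheta(K+1)\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\vartheta Z_t-\vartheta^2V_t)$ is a supermartingale. The maximal inequality gives $\mathsf P(\max_t(Z_t-\vartheta V_t)\ge z)\le e^{-\vartheta z}$. Hence

$$\mathsf E\max_t(Z_t-\vartheta V_t)\le2v/L.$$

Also, since $v\le v+\Psi_t\le2v$,

$$\frac{v+\mathsf E_t\Psi_{t+1}}{v+\Psi_t}\le1-\frac{v_t}{2v}+\frac{\ell_t}L\le\exp\Big(\frac{\ell_t-\vartheta v_t}{L}\Big).$$

Because $V$ and $D$ are predictable, $(1+\Psi_t/v)\exp((\vartheta V_t-D_t)/L)$ is a supermartingale. It starts at a value of at most $2$, so the same argument gives

$$\mathsf E\max_t(\vartheta V_t-D_t)\le2L.$$

Adding the two bounds completes the proof. $\square$

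### 4.3. Reducing the Number of Blocks

By Lemma 4, a partition of size $O(L^2)$ and precision $O(L)$ gives error $O(L)$. The next lemma spends one level of nesting to move toward such a partition.

**Lemma 5.** *Let $m\ge1$ be an integer with $d\le L^m$, and let $L\le B\le K$. Suppose that $\Pi$ has depth $j\ge1$, or that $j=0$ and $\Pi=\{0,\dots,d\}$. There is a partition $\Pi'$ of depth $j+1$ with the following property. Whenever $\Pi$ has size $n$ and precision $K$, the partition $\Pi'$ has*

$$\text{size}\quad\frac n{B^2}+(m+14)\frac KB\qquad\text{and precision}\quad(2m+4)B.$$

*Proof.* The partition $\Pi'$ consists of $0$, $d$, and the times of two kinds of alarm.

*Coarse alarms* monitor whole blocks of $\Pi$ with a cumulative sum test in the manner of Page (1954). Start with $Q_0=0$. If $t\notin\Pi$, set $Q_{t+1}=Q_t$. If $t\in\Pi$ and $Q_t+h_t\le B$, set $Q_{t+1}=(Q_t+h_t)^+$. Otherwise, raise an alarm at $t$ and set $Q_{t+1}=0$. Thus $0\le Q_t\le B$.

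*Fine alarms* monitor the interior of the blocks. For $0\le i\le m$, let $\Pi_i$ be the union of $\Pi$ and the multiples of $L^i$ in $[0,d]$. Denote its associated quantities by $\sigma_i,H^i,h^i$. Then $\Pi_0$ contains every time, $\Pi_m=\Pi$, and each $\Pi_i$ has precision $K$ because $D$ is nondecreasing. Put

$$\gamma_t\triangleq\sum_{i<m}\mathbb I_{\Pi_i}(t)\,(h^i_t-1)^+,\qquad\Gamma_t\triangleq\sum_{s<t}\gamma_s.$$

Raise an alarm at $t$ if $\lfloor\Gamma_{t+1}/B\rfloor>\lfloor\Gamma_t/B\rfloor$.

*Depth.* If $j\ge1$, then $X_{\sigma_i(t)}$ is a function of $Y^j$, so $h^i_t$ is determined by $Y^{j+1}_t$. If $j=0$, then $h^i_t=-\max\{a_t,-1\}$ is determined by $Y^1_t$. In both cases, $\Pi'$ has depth $j+1$.

*Size.* Let $A_t$ be the indicator of a coarse alarm. Put $u_t=Q_t-W_t$ and $f_t=(u_t^+)^2\in[0,B^2]$. We claim that, for $t\in\Pi$ with $t<d$,

$$(B-1)^2A_t\le f_t-\mathsf E_tf_{\sigma(t)}+2BH_t+\tfrac14.\tag{12}$$

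Note that $Q_{\sigma(t)}=Q_{t+1}$. By (8),

$$y\triangleq u_t+H_t=Q_t+h_t-\mathsf E_tW_{\sigma(t)}.$$

We use the fact that $z\mapsto(z^+)^2$ is nondecreasing and $2B$-Lipschitz on $(-\infty,B]$.

If there is an alarm, then $f_{\sigma(t)}=0$ and $y>B-1$. Hence $(B-1)^2\le f_t+2BH_t$, which gives (12).

If there is no alarm, then $y\le B$. Since $W\ge0$, we also have $u_{\sigma(t)}^+=(y+\xi)^+$, where $\xi=\mathsf E_tW_{\sigma(t)}-W_{\sigma(t)}$. The variable $\xi$ has conditional mean zero and conditional variance at most $1/4$. The derivative of $(z^+)^2$ is $2$-Lipschitz, so

$$\mathsf E_tf_{\sigma(t)}\le(y^+)^2+\tfrac14\le f_t+2BH_t+\tfrac14 .$$

This proves (12).

By (9), (11), and (12), we have $(B-1)^2A\preceq B^2+2BK+n/4$. Since $B\ge2$,

$$A\preceq4+8K/B+n/B^2.$$

For the fine alarms, (8) gives $(h^i-1)^+\le H^i$, so $\gamma\preceq mK$ by (11). Let $\Psi_t$ be the fractional part of $\Gamma_t/B$, which is predictable. The indicator of a fine alarm is at most

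$$\gamma_t/B+\Psi_t-\Psi_{t+1}\preceq mK/B+1.$$

The point $0$ adds at most $1$ to the size. Summing the three contributions and using $K\ge B$ gives the stated size.

*Precision.* Fix $t<d$, and let $\tau$ be the first point of $\Pi'$ after $t$. There is no alarm strictly between $t$ and $\tau$. Therefore

$$\sum_{t<s<\tau}\gamma_s\le B,\qquad\sum_{t<s<\tau}\mathbb I_\Pi(s)h_s\le Q_\tau-Q_{t+1}\le B.\tag{13}$$

We have $t+1=\sigma_0(t)\le\sigma_1(t)\le\dots\le\sigma_m(t)=\sigma(t)$. The interval from $\sigma_i(t)$ to $\sigma_{i+1}(t)$ is tiled by the $\Pi_i$-blocks that start in

$$I_i\triangleq\{s\in\Pi_i:\ t<s<\sigma_{i+1}(t)\}.$$

The set $I_i$ consists of consecutive multiples of $L^i$, none divisible by $L^{i+1}$. Hence $|I_i|\le L$. The interval from $\sigma(t)$ to $d$ is tiled by $\Pi$-blocks. Keeping only the blocks that start before $\tau$, we get

$$D_\tau-D_t\le\ell_t+\sum_{i<m}\ \sum_{s\in I_i,\,s<\tau}\big(D_{\sigma_i(s)}-D_s\big)+\sum_{t<s<\tau}\mathbb I_\Pi(s)\big(D_{\sigma(s)}-D_s\big).$$

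Whether $s$ appears in one of these sums is known at time $s$. Under $\mathsf E_t$, we may therefore replace the increments of $D$ by $H^i_s$ and $H_s$.

Since $H^i_s\le(h^i_s-1)^++2$, the double sum contributes at most $B+2mL$, by (13). By (8), (9), and (13), the last sum contributes at most

$$B+\mathsf E_t[\bar W_{t+1}-\bar W_\tau]\le B+1.$$

The total is at most $3+2B+2mL\le(2m+4)B$. $\square$

### 4.4. The Approximation Guarantee

The two terms in the size bound have different sources. The term $n/B^2$ counts alarms caused by approximation error. The term $K/B$ counts alarms caused by losses that are anticipated but need not occur, such as the crashes of §3. Balancing the two terms leads again to the recursion (3).

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k,d\ge1$,*

$$R_k(d)\le C\,k\,p_k^2\;d^{1/(2p_k)}.$$

*Proof.* Let $m=2p_k$, $c=2m+4$, and $L=\max\{2,\lceil d^{1/m}\rceil\}$. For $0\le j\le k-1$, we construct a partition $\Pi^j$ of depth $j$ with

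$$\text{size}\quad\big(1+jc(m+14)\big)L^{2p_{k-j}}\qquad\text{and precision}\quad cL^{q_{k-j}}.$$

Take $\Pi^0=\{0,\dots,d\}$. It has precision $2$ and size $d\le L^{2p_k}$, as witnessed by $\Psi_t=d-t$.

Given $\Pi^j$ with $j<k-1$, put $i=k-j-1$ and apply Lemma 5 with $K=cL^{q_{i+1}}$ and $B=L^{q_i}$. By (3),

$$2p_{i+1}-2q_i=2p_i=q_{i+1}-q_i.$$

Both terms in the new size are thus multiples of $L^{2p_i}$, and their coefficients sum to $1+(j+1)c(m+14)$. The new precision is $cL^{q_i}$. This completes the induction.

The partition $\Pi=\Pi^{k-1}$ has size $O(km^2L^2)$ and precision $cL$. Let $\mathcal U(r,\epsilon)$ be the bound (1) for the martingale $M^{\sf PO}+M^\Pi$, expressed in the original units. By Lemma 4,

$$\mathcal U(r,\epsilon)-J^*(x_0)=O(km^2L\,\epsilon)\qquad\text{whenever }\|\Phi r-J^*\|_\infty\le\epsilon .$$

If $k=1$, then $M^\Pi=0$ because $X$ is predictable. If $k\ge2$, then $X_{\sigma(t)}$ is a function of $Y^{k-1}$, so $M^\Pi$ is a function of $Y^k$. In either case, $\mathcal U(r,\epsilon)$ is determined by $\mathrm{Law}(Y^k)$.

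The construction gives a martingale on every instance, whether or not $\Phi r$ is accurate. So $\mathcal U=\inf_{r,\,\epsilon>0}\mathcal U(r,\epsilon)$ is a certificate of depth $k$, and it requires no knowledge of $\epsilon^*$. Since $L\le2d^{1/m}$, it satisfies the stated bound. $\square$

For $k=1$, this certificate is exactly the PO bound.

## 5. Predictability and Root-Mean-Square Error

We now turn to the setting of (2). An instance has a finite ergodic chain with kernel $P$, started from its stationary law $\pi$. Given a discount factor $\alpha<1$, let

$$J^*(x)=\sup_\tau\mathsf E[\alpha^\tau g(x_\tau)\mid x_0=x],\qquad\mathsf T_{\sf eff}=\frac1{1-\alpha}.$$

The predictability of Desai et al. (2012) is defined by

$$\lambda(P)^2=\sup_f\frac{\mathsf E_\pi[\mathrm{Var}(f(x_1)\mid x_0)]}{\mathrm{Var}_\pi(f)},$$

where the supremum is over nonconstant $f$.

The processes $Y^j$ are defined as before, now over infinite time. A certificate of depth $k$ is a function of $\alpha$ and $\mathrm{Law}(Y^k)$ that is at least $\mathsf E_\pi J^*$ on every instance.

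A standard deviation gives little weight to states that are rarely visited. Placing a fixed pair from §3 on such states shows that (2) is tight.

**Theorem 3.** *For every $k\ge1$, there are constants $c_k,C_k>0$ with the following property. Let $\alpha\in[1/2,1)$ and $\eta\in(0,1/2]$ satisfy $\eta\mathsf T_{\sf eff}\ge C_k$. Then there is an instance with payoffs in $[0,1]$, one basis function, and $\eta/2\le\lambda(P)^2\le4\eta$, on which*

$$\lambda(P)\sqrt{\mathsf T_{\sf eff}}\,\min_r\sqrt{\mathrm{Var}_\pi(\Phi r-J^*)}\le C_k,$$

*while every certificate $\mathcal U$ of depth $k$ satisfies $\mathcal U-\mathsf E_\pi J^*\ge c_k$.*

*Proof.* Take the pair of §3 with $L=28k$, and let $d_0$ be its horizon. Map the payoffs of both instances into $[0,1]$ by one increasing affine function. By Lemma 3, the resulting prices satisfy $\Delta\triangleq V_{\mathsf A}-V_{\mathsf B}>0$. Both $d_0$ and $\Delta$ depend only on $k$. Set

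$$C_k=\frac{64(d_0+1)}{\Delta^2},\qquad\beta=\frac{\alpha\eta}{1-\alpha+\alpha\eta},\qquad\rho=\frac\Delta4,\qquad\zeta=\frac{\rho(1-\beta)}{\beta(1-\rho)}.$$

Then $1-\beta\le2/(\eta\mathsf T_{\sf eff})$, and $\delta\triangleq(d_0+1)(1-\beta)\le\Delta^2/32$. Also $\zeta\le1-\beta$.

Extend each instance by an idle state $o$ with payoff zero. From $o$, move to the empty list $\varnothing$ with probability $\zeta$, and otherwise stay. From a complete list, return to $o$. Call the resulting kernel $\tilde P$, and let

$$P=(1-\eta)I+\eta\tilde P.$$

This chain is ergodic, and $1-\pi(o)\le\zeta(d_0+1)\le\delta$. The basis function is again $g$.

*Indistinguishability.* Define the position of a state to be $o$ or the length of the list. The position process has the same law in both chains. The signals of successive passes through the tree are independent of it and of each other. This includes a pass that is in progress at time $0$. Apply Lemma 2(i) to the current pass, and Lemma 2(ii) to future passes. By induction on $j\le k$, the value $Y^j_t$ is a common function of the positions and the signals of level at most $j$ seen by time $t$. By Lemma 2(ii), the two chains have the same $\mathrm{Law}(Y^k)$.

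*Prices.* The Bellman equation $J=\max\{g,\alpha PJ\}$ is equivalent to $J=\max\{g,\beta\tilde PJ\}$. At $o$, it gives $J^*(o)=\rho J^*(\varnothing)\le\rho$. Since payoffs lie in $[0,1]$,

$$J^*_{\mathsf A}(\varnothing)\ge\beta^{d_0}V_{\mathsf A}\ge V_{\mathsf A}-\delta,\qquad J^*_{\mathsf B}(\varnothing)\le V_{\mathsf B}+\rho .$$

Hence $J^*_{\mathsf A}(o)-J^*_{\mathsf B}(o)\ge\rho(\Delta-\delta-\rho)\ge\Delta^2/8$. In each chain, $|\mathsf E_\pi J^*-J^*(o)|\le\delta$. The average prices therefore differ by at least $c_k\triangleq\Delta^2/16$, and every depth-$k$ certificate has at least this error on $\mathsf B$.

*Predictability and approximation error.* Since $\pi$ is also stationary for $\tilde P$, every $f$ satisfies

$$\mathsf E_\pi[\mathrm{Var}(f(x_1)\mid x_0)]\le\mathsf E_\pi[(f(x_1)-f(x_0))^2]\le4\eta\,\mathrm{Var}_\pi(f).$$

Thus $\lambda(P)^2\le4\eta$. Taking $f$ to be the indicator of $\varnothing$ gives $\lambda(P)^2\ge\eta(1-\eta)\ge\eta/2$.

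Finally, $\mathrm{Var}_\pi(J^*)\le\mathsf E_\pi[(J^*-J^*(o))^2]\le\delta$. With $r=0$, we obtain

$$\lambda(P)^2\,\mathsf T_{\sf eff}\,\mathrm{Var}_\pi(\Phi r-J^*)\le4\eta\mathsf T_{\sf eff}\,\delta\le8(d_0+1)\le C_k^2.\qquad\square$$

## 6. Conclusion

Among the certificates studied here, PO has the best possible worst-case order with one level of inner simulation. It retains this status at every fixed depth when the basis is judged by the standard deviation of its error. When the basis is uniformly accurate, deeper nesting helps: the optimal horizon exponent is $1/(2p_k)$, which shrinks asymptotically by the factor $1+\sqrt2$ with each level. Two questions remain open.

- *Sampling Cost.* Our lower bounds hold at any sample size, but Theorem 2, like (2), concerns exact expectations. We have not bounded the number of samples needed to realize it. For $k\ge2$, we also have no convex formulation of the minimization over $r$.

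- *Intermediate Norms.* At depth $k$, the exponent is $1/2$ for root-mean-square error and $1/(2p_k)$ for uniform error. We do not know the exponent when the error is measured in $L^p$ with $2<p<\infty$.
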